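# EF1 Allocations of Additive Chores Are in RNC: A Reduction to Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel complexity of dividing indivisible chores among agents with additive costs and equal entitlements. We show that an allocation that is *envy-free up to one chore* (EF1) can be found by a randomized algorithm in polylogarithmic time with polynomially many processors. The number of agents is unrestricted, and the costs are arbitrary nonnegative rationals. To our knowledge, earlier methods achieved this for general costs only with a constant number of agents or with polylogarithmically many chores per agent. Our algorithm reduces the problem to polylogarithmically many bipartite matching computations.

We also show a limit of this approach. With ordinal preferences and unequal entitlements, proportionality up to one chore is known to reduce to a single matching. We prove that envy-freeness up to one chore is CC-hard in that setting.

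**Keywords:** Fair Division, Chores, Matchings, Parallel Algorithms

## 1 Introduction

In the chore allocation problem, $m$ indivisible tasks must be divided among $n$ agents, each of whom has her own additive cost for performing them. The two classical fairness requirements are *proportionality*, which compares an agent's bundle with her share of the total, and *envy-freeness*, which compares it with every other bundle. Neither can be guaranteed exactly. Both become achievable when an agent may disregard one of her chores, giving the notions PROP1 and EF1 [2, 4, 8, 18].

Prakash H.V. and Nimbhorkar [20] showed that PROP1 is a matching problem, even with ordinal preferences and unequal entitlements. They give each agent a sequence of slots with nested neighbourhoods, and any matching of all chores into the slots is a fair allocation. Since bipartite matchings can be found in polylogarithmic parallel time [9, 19], so can these allocations.

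It is natural to ask whether EF1 reduces to matchings as well. The difficulty is that an agent's requirement now depends on the other bundles, so her slots cannot be fixed in advance. Round robin gives an EF1 allocation, but simulating it is CC-hard [13]. A single round can be replaced by a matching [7, 14], but this still leaves $m/n$ matchings to be computed one after another. Splitting the chores into batches and solving them in parallel does not help, because the envy from different batches adds up.

In this work we show that polylogarithmically many matchings suffice.

### 1.1 Our Contributions

- In Theorem 6.3, we give a randomized algorithm that computes a complete EF1 allocation of chores in polylogarithmic time with polynomially many processors. It applies to any number of equally entitled agents with nonnegative additive costs written in binary.

- In Proposition 5.1, we allocate all but polylogarithmically many chores per agent, while keeping each agent's envy a very small fraction of her eventual largest chore. The proof uses nested slots to compute prices for a large subset of the chores (Lemma 3.1). It then removes rounding errors by a lottery in which all agents hold the same number of *wildcards* (Lemma 4.1).

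- In Lemma 6.2, we allocate the remaining chores with one matching per round. For any prescribed order of the agents, earlier agents gain enough of an advantage to absorb the small envy already present. The CC-hard picking sequence for that order is never computed.

- In Theorem 7.1, we show that finding an EF1 allocation in the weighted ordinal model of [20] is CC-hard, even with two chores per agent.

The exponent in our running time is large, and we have not tried to optimize it.

### 1.2 Related Work

Pruhs and Woeginger [21] used matchings to find allocations that are proportional for all valuations consistent with given rankings. Prakash H.V. and Nimbhorkar [20] developed this into their characterization of weighted ordinal PROP1 allocations. Wu, Zhang and Zhou [22] gave a sequential algorithm for weighted ordinal EF1 allocations of chores.

Garg and Psomas [13] began the study of parallel EF1 algorithms. For goods, they handled up to three agents and some restricted valuation classes, and proved that round robin with a fixed order is CC-hard. In 2026, Gowda, Hershkowitz, Huang and Kehne [14] gave an NC algorithm for any constant number of agents and a randomized algorithm with parallel time $\widetilde O(m/n)$. Both adapt to chores. For general instances in polylogarithmic time, they obtained envy-freeness up to $\widetilde O(\sqrt{m/n})$ goods. Lin, Liu, Tao and Zhou [17] find EF1 allocations of goods or chores with $O(n^8\log m)$ comparison queries, a bound that is polynomial in $n$.

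We use several earlier ideas. Lemma 2.5 is the Dulmage–Mendelsohn decomposition [11] applied to nested slots. Gan, Suksompong and Voudouris [12] discard overdemanded items to obtain envy-free matchings. Lemma 2.7 is related to the bound in [1] on the items reachable by Pareto optimal matchings. Our lottery discretizes the eating rule [5] and its decomposition [3], and the equal wildcard budgets resemble the linking of decisions in [15]. The last step combines iterated matching [7, 14] with the comparison of an assignment market with and without one agent [16].

## 2 Preliminaries

There are agents $1,\dots,n$ and a set $B$ of $m$ chores. Agent $i$ has a nonnegative rational cost $c_i(b)$ for chore $b$, and $c_i(S)=\sum_{b\in S}c_i(b)$. She *ranks* the chores from cheapest to costliest, breaking ties by index. A *partial allocation* $X$ consists of disjoint bundles $X_1,\dots,X_n$. It is an *allocation* if the bundles cover $B$. The *envy* of $i$ toward $k$ is $c_i(X_i)-c_i(X_k)$.

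Throughout, $L_0$ is a sufficiently large absolute constant, and
$$L=\lceil\log_2(nm)\rceil+L_0,\qquad \varepsilon=2^{-20}L^{-3}.$$

*Parallel Computation:* An NC algorithm runs on a PRAM with polynomially many processors, in time polylogarithmic in the input length. An RNC algorithm may also draw random integers and fail with small probability. Sorting, prefix sums, rational arithmetic and directed reachability are in NC. The class CC consists of the problems reducible in logarithmic space to evaluating comparator circuits. It is conjectured not to lie in NC [10].

*Concentration:* Hoeffding's inequality states that a sum of independent variables, the $t$-th lying in $[-\gamma_t,\gamma_t]$, exceeds its mean by $x$ with probability at most $\exp(-x^2/(2\sum_t\gamma_t^2))$. We also use the following standard bound.

**Lemma 2.1.** *Let $\xi_1,\xi_2,\dots$ be a finite sequence of variables in $[0,a]$ adapted to a filtration, and let $\mu_t$ be the expectation of $\xi_t$ given the past. Each of the following inequalities fails with probability at most $e^{-3L}$:*
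$$\sum_t \xi_t\le 2\sum_t\mu_t+3aL,\qquad \sum_t \xi_t\ge \tfrac12\sum_t\mu_t-3aL.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le 1-x/2$. Hence $\exp(\sum(\xi_t-2\mu_t)/a)$ and $\exp(\sum(\mu_t/2-\xi_t)/a)$ are supermartingales. Apply Markov's inequality. ∎

### 2.1 Fairness Notions

**Definition 2.2 (EF1).** An allocation $X$ is *EF1* if, for all $i$ and $k$, the envy of $i$ toward $k$ is at most $\max_{b\in X_i}c_i(b)$. A maximum over the empty set is $0$.

**Definition 2.3 (WSD-EF1).** Suppose that we are given only rankings and positive entitlements $\alpha_i$. An allocation $X$ is *WSD-EF1* if, for all $i,k$ and all nonnegative additive $c_i$ that are nondecreasing along the ranking of $i$,
$$\frac{c_i(X_i)-\max_{b\in X_i}c_i(b)}{\alpha_i}\le\frac{c_i(X_k)}{\alpha_k}.$$

A chore that costs some agent nothing can be given to her at the very end without harming EF1. In Sections 3–6 we therefore assume that all input costs are positive.

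### 2.2 Matchings

**Theorem 2.4 ([9]).** *A minimum-weight perfect matching in a bipartite graph with polynomially bounded integer weights can be found in NC.*

By padding, this also gives maximum matchings and minimum-weight matchings that saturate one side. The randomized algorithm of [19] would serve equally well for our main result.

Consider a set of objects, where agent $i$ assigns a *level* $\ell_i(o)$ to each object $o$. Each agent owns some *slots*, and each slot has a *cap*. A slot of agent $i$ is adjacent to the objects $o$ whose level $\ell_i(o)$ is at most its cap.

**Lemma 2.5.** *In NC we can compute a matching and label each slot open or closed so that the following hold, where $Z$ is the set of neighbours of closed slots.*

1. *Every object in $Z$ is matched to a closed slot.*
2. *Every open slot is matched to an object outside $Z$.*
3. *If a slot is closed, so is every slot of the same agent with an equal or smaller cap.*

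*Proof.* Take a maximum matching. Call a slot open if it is reachable from an unmatched object by an alternating path. An open slot is matched, since there is no augmenting path, and its partner is reachable. No reachable object is adjacent to a closed slot, which proves (2). An object of $Z$ is unreachable, so it is matched, and its partner is closed. This proves (1). A slot as in (3) has all its neighbours in $Z$, so it is closed by (2). ∎

In view of (3), we also speak of open and closed caps.

**Definition 2.6 (Front).** A *front of width $d$* in a set $U$ of ranked objects is a disjoint union $K=K_1\cup\dots\cup K_n\subseteq U$ such that $|K_i|\le d$ and agent $i$ ranks all of $K_i$ before all of $U\setminus K$. It is *full* if $|K_i|=d$ for every $i$.

If $|U|\ge dn$, we obtain a full front by giving every agent $d$ slots and finding a matching of minimum total rank. Deleting objects preserves a front. Fronts are *successive* if each is taken in the set left after removing the previous ones. A union of successive fronts is a front, and the widths add.

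The next lemma shows that the objects of one front cannot survive many other fronts.

**Lemma 2.7.** *Let $K$ be a front of width $d\ge1$ in $U$. Let $G$ be disjoint from $U$, with $|U\cup G|<2^L$. After $L$ successive full fronts of width $2d$ are removed from $U\cup G$, at most $2|G|$ objects of $K\cup G$ remain.*

*Proof.* Let $V_q$ be what remains of $K\cup G$ after $q$ removals. Suppose that some $b\in K_i$ lies in $V_q$. Agent $i$ ranks her $2d$ objects of the $q$-th front before $b$. They are therefore not in $U\setminus K$, so they belong to $V_{q-1}$. There are thus at most $|V_{q-1}|/(2d)$ such agents, and
$$|V_q|\le |G|+|V_{q-1}|/2.$$
It follows that $|V_L|<2|G|+1$. ∎

## 3 Pricing Chores via Matchings

Prices are useful because they give every agent a lower bound on the cost of every bundle. However, competitive equilibria for chores do not form a convex set [6], and we do not attempt to price all chores. We show that nested slots can select and price a large subset of them. An agent whose costs grow too quickly to fit these prices instead receives chores that are negligible compared with those outside a front.

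Let $\Lambda=36L^4$.

**Lemma 3.1.** *Let $U\subseteq B$, and let $r$ be a positive integer with $|U|\ge\Lambda rn$. In NC we can compute a front $K$ of width $\Lambda r$ in $U$, disjoint* stocks *$S_i\subseteq U$ of $r$ chores each, prices $p(b)\in[1/3,1]$ on the stocks, and numbers $\theta_i>0$, such that every agent $i$ is of one of two kinds.*

- Flat: *$c_i(b)\ge\theta_i p(b)$ on all stocks, and $c_i(b)\le(1+1/m)\theta_i p(b)$ on $S_i$.*
- Steep: *$c_i(b)\le\theta_i$ on $S_i$, and $c_i(b)\ge 2^{8L}\theta_i$ on $U\setminus K$.*

*Proof.* Put $W=Lm$, $\rho=1+1/W$ and $h_i(b)=\lfloor\log_\rho c_i(b)\rfloor$. Then $2\le\rho^W<3$. The integers $h_i(b)$ are polynomially bounded in the input length, and can be found by parallel comparisons with powers of $\rho$.

Let $d=36rL^3$. Take successive full fronts $K^1,\dots,K^L$ of width $d$ in $U$, and let $K$ be their union. Write $H_i^q=\max_{b\in K_i^q}h_i(b)$. We apply Lemma 2.5 to the following graph.

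- The objects are copies $(b,w)$ with $b\in U$ and $1\le w\le W$. Their levels are $\ell_i(b,w)=h_i(b)+w$.
- For every $q$, agent $i$ has the *window* of integers from $H_i^q-8LW$ to $H_i^q+W$. Each integer in the window is the cap of $2r$ slots. The smallest is the cap of $2rW$ further slots.

Each agent has at most $2rL(8LW+2W+1)\le18rL^3m=dm/2$ slots.

We first show that every agent has an open cap. Let $A_0$ be the set of all agents. For $1\le q\le L$, let $A_q$ contain the agents $i$ whose cap $H_i^q+qm$ is closed. If $i\in A_q$, then the $dm$ copies
$$(b,w)\quad\text{with}\quad b\in K_i^q,\quad (q-1)m<w\le qm$$
lie in $Z$. Each is matched to a closed slot of some agent $k$. For $q\ge2$ we have $h_k(b)\ge H_k^{q-1}$, so the cap of that slot exceeds $H_k^{q-1}+(q-1)m$. Thus $k\in A_{q-1}$, which is also true for $q=1$. Counting slots gives $|A_q|\le|A_{q-1}|/2$, so $A_L$ is empty.

Let $y_i$ be the smallest open cap of agent $i$, and put $\theta_i=\rho^{y_i}$. If a chore $b$ has a copy outside $Z$, let $w(b)$ be the smallest index of such a copy, and put $p(b)=\rho^{-w(b)}$.

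Call $i$ flat if $y_i-1$ is also one of her caps. This cap is closed, so all copies outside $Z$ have level at least $y_i$ for her. Hence $c_i(b)\ge\theta_ip(b)$ for every priced chore. Select $2r$ copies matched to her slots with cap $y_i$. Each such copy $(b,w)$ has level exactly $y_i$, so all copies of $b$ with a smaller index lie in $Z$. Therefore $w=w(b)$ and $c_i(b)<\rho\,\theta_ip(b)$. In particular, the flat agents together select at most one copy of each chore.

Otherwise call $i$ steep. Then $y_i=H_i^q-8LW$ for some $q$. Select $2rW$ copies matched to her slots with cap $y_i$. Their chores satisfy $h_i(b)<y_i$, and so cost her at most $\theta_i$. Every chore of $U\setminus K$ costs her at least $\rho^{H_i^q}\ge2^{8L}\theta_i$.

Give weight $1/2$ to each copy selected by a flat agent, and weight $1/(2W)$ to each copy selected by a steep agent. Every agent has total weight $r$, and every chore has total weight at most $1$. By the integrality of bipartite matching, one more matching gives each agent $r$ of her selected chores, with no chore used twice. These are the stocks. ∎

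## 4 Making Envy Small

Cutting bundles of nearly equal price from the stocks leaves envy of about one chore. This is too much, because we will draw stocks many times. We now reduce the envy to a small fraction of a chore. The fraction of each stock that we use does not depend on the accuracy.

We group chores into packets and allocate the packets in rounds. In each round, a lottery is almost envy-free in expectation, but may have a large variance for some agents. Each agent can avoid the lottery a fixed number of times by playing a wildcard, which gives her a nearly cheapest packet. Since all agents have the same number of wildcards, no agent prefers another's choice of rounds.

**Lemma 4.1.** *Let $J$ be a positive integer with $J=L^{O(1)}$, and apply Lemma 3.1 with $r\ge1152L^3J^4$. An RNC procedure gives every agent at least $r/(48L)$ chores from the stocks, with each steep agent receiving exactly her own stock. With probability at least $1-n^2e^{-4L}$, the envy of every flat agent $i$ toward every agent is at most $9L\theta_i/J$.*

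*Proof.* Give the steep agents their stocks. Until the last paragraph, we consider only flat agents and divide each $c_i$ by $\theta_i$. A set of stock chores then costs every agent at least its price, and a subset of $S_i$ costs agent $i$ at most its price plus $1$. Put
$$\kappa=8LJ^3,\qquad T=\kappa J,\qquad \delta=\frac{3L}{T}\le1,\qquad \tau=\frac{r}{48TL}\ge3L .$$

For each *height* $h=0,\dots,L-1$, cut $8T$ *packets* from each stock, with prices in $[\tau+3h,\tau+3h+1)$. The packets can be made disjoint by taking successive prefixes, because the total price needed is at most $8TL\cdot2\tau=r/3$. A packet $P$ has level $\lfloor(c_i(P)-\tau)/\delta\rfloor\ge0$ for agent $i$. Each agent starts with one slot for each cap $0,\dots,T-1$, and ranks packets by cost.

> **Algorithm 1: One round of the wildcard lottery** (repeated $T$ times)
>
> 1. Apply Lemma 2.5 to the remaining packets and slots. Remove $Z$ and the closed slots.
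> 2. The *wildcard packet* of agent $i$ is the partner of her open slot with the smallest cap. Remove all wildcard packets.
> 3. Make $J$ copies of every remaining packet, ranked consecutively. Take $J$ successive full fronts of width one among the copies. Let $P_{i,s}$ be the packet whose copy agent $i$ gets in step $s$. Remove all packets $P_{i,s}$.
> 4. Partition the edges $(i,P_{i,s})$ into $J$ matchings, and choose one uniformly at random. It defines the *lottery packet* of each agent.

In Step 4, agents have degree $J$ and packets have degree at most $J$. The partition exists by König's edge-colouring theorem, and is found with $J$ matching computations. Each agent receives a uniformly random one of her $J$ edges. The removed packets do not depend on this random choice, so the rounds are independent.

*The rounds are well defined.* Suppose that the smallest open cap of agent $i$ after Step 1 is $y$. Every remaining packet has level at least $y$ for her. Her wildcard packet is therefore within $\delta$ of her cheapest remaining packet.

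We charge each removed packet to an agent.

- A packet of $Z$ is charged to the owner of its slot.
- A wildcard packet is charged to its agent.
- A packet of degree $J$ in Step 4 is charged to its partner in the first of the $J$ matchings.
- Any other packet removed in Step 3 has an unused copy. An agent $i$ who took it therefore also took it in all later steps, so it equals $P_{i,J}$. It is charged to one such agent.

An agent receives at most $T$ charges from Step 1 in total, and at most three other charges per round. This makes at most $4T$. A packet charged to her costs her at most $\delta$ more than any packet that remains afterwards.

At the end of any step, let $A_h$ be the set of agents for whom every remaining packet costs at least $\tau+3h-1$. An agent's own packets of height $h$ cost her less than $\tau+3h+2$. If she lies in $A_{h+1}$, all $8T$ of them have thus been removed. They cost everyone at least $\tau+3h$, so they are charged to agents in $A_h$. Hence $|A_{h+1}|\le|A_h|/2$, and $A_L$ is empty.

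Consequently, every agent always has a remaining packet of cost less than $\tau+3L-1$. In particular, her cap $T-1$ is never closed, so Step 2 is possible. Step 3 is possible because at most $4T$ packets per agent are removed, out of $8TL$.

*Choosing the wildcards.* Fix an agent $i$. Let $e_{t,0}$ be her cost for the cheapest packet remaining after Step 1 of round $t$, and let $e_{t,s}=c_i(P_{i,s})$ in that round. Then
$$\tau\le e_{1,0}\le\dots\le e_{1,J}\le e_{2,0}\le\dots\le e_{T,J}<\tau+3L-1. \tag{1}$$
Define
$$g_t=e_{t,J}-e_{t,0},\qquad \beta_t=\frac1J\sum_{s=1}^J(e_{t,s}-e_{t,0}).$$
We have $\sum_tg_t\le3L$ and $g_t/J\le\beta_t\le g_t$. Let $I_i$ consist of $\kappa$ rounds with the largest $\beta_t$. Agent $i$ receives her wildcard packet in these rounds and her lottery packet in all others. She thus gets at least $T\tau=r/(48L)$ chores.

*Bounding the envy.* Let $\beta^*=\min_{t\in I_i}\beta_t$, so that $\beta^*\le3L/\kappa$. Put $\lambda_t=1$ if $\beta_t\le\beta^*$, and $\lambda_t=\beta^*/\beta_t$ otherwise. Fix another agent $k$. Her wildcard packet in round $t$ costs $i$ at least $e_{t,0}$. Her packet $P_{k,s}$ was still available after step $s-1$, so it costs $i$ at least $e_{t,s-1}$.

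Let $s_i$ and $s_k$ be the steps selected for $i$ and $k$ by the lottery in round $t$. Set
$$\xi_t=\mathbf 1[t\notin I_i]\,(e_{t,s_i}-e_{t,0})-\mathbf 1[t\notin I_k]\,\lambda_t\,(e_{t,s_k-1}-e_{t,0}).$$
The envy of $i$ toward $k$ is at most $\kappa\delta+\sum_t\xi_t$. Since $\lambda_t=1$ outside $I_i$,
$$\mathbb E\sum_t\xi_t\le\sum_{t\notin I_i}\lambda_t\beta_t-\sum_{t\notin I_k}\lambda_t\beta_t+\sum_t\frac{g_t}{J}\le\frac{3L}{J}.$$
The second inequality holds because $|I_i|=|I_k|$ and $I_i$ contains the $\kappa$ largest values of $\lambda_t\beta_t=\min(\beta_t,\beta^*)$.

Moreover, $|\xi_t|\le\lambda_tg_t\le\min(g_t,J\beta^*)$. The squares of these bounds sum to at most $9L^2J/\kappa$. By Hoeffding's inequality, $\sum_t\xi_t$ exceeds its mean by $3L/J$ with probability at most $\exp(-\kappa/(2J^3))=e^{-4L}$. As $\kappa\delta=3L/J$, the envy is otherwise at most $9L/J$. We take a union bound over all pairs.

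Finally, (1) shows that a flat agent's bundle costs her at most $2T\tau\le r/3$. A steep agent's stock costs her at least $r/3$, so she does not envy it. ∎

## 5 Allocating All but a Few Chores

We now apply the two lemmas repeatedly. A flat agent's new envy is small compared with chores that she has just received. A steep agent's new envy is small only compared with chores that are still unallocated. We must therefore ensure that she later receives one of those.

**Proposition 5.1.** *An RNC procedure computes a partial allocation $Y$ and numbers $u_i\ge0$ with the following properties. Let $Q$ be the set of unallocated chores, padded with fewer than $n$ dummy chores of cost zero so that $|Q|=Rn$.*

1. *$R=L^{O(1)}$.*
2. *With probability at least $1-2^{-2L}$, we have $c_i(Y_i)-c_i(Y_k)\le\varepsilon u_i$ for all $i,k$.*
3. *For each agent $i$, at least one of the following holds:*
   - *every bundle of $Y$ contains a chore costing her at least $u_i$;*
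   - *whenever $Q$ is split into $R$ successive full fronts of width one, every chore of the last front costs her at least $u_i$.*

*Proof.* Define, in this order,
$$s^*=769\Lambda L^2,\quad \eta=\frac{\varepsilon}{s^*},\quad J=\left\lceil\frac{27L}{\eta}\right\rceil,\quad r_0=1152L^3J^4,\quad d_0=\Lambda r_0,\quad N_0=20L^3d_0n.$$
All of $s^*$, $1/\eta$, $J$ and $N_0/n$ are polynomial in $L$. Since $L_0$ is large, $2^{-L}\le\eta$. If $|B|<N_0$, return the empty partial allocation and $u_i=0$.

Otherwise we keep the unallocated chores in three sets: a *usable* set $U$, a *waiting* set $G$, and a set $E$ reserved for the end. Initially $U=B$, all other sets and bundles are empty, and $u_i=0$.

> **Algorithm 2: One iteration with parameter $r$**
>
> 1. Apply Lemmas 3.1 and 4.1 to $U$. Add the resulting bundles to $Y$, and delete their chores from $U$ and $K$. For each flat agent, set $u_i\leftarrow\max(u_i,\theta_i/3)$.
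> 2. *In the second phase only:* move $L$ successive full fronts of width $2d_0$ from $U\cup G$ to $E$.
> 3. For $b\in U\cup G$, let $z(b)$ be the minimum of $\lfloor\log_{4^L}(c_i(b)/\theta_i)\rfloor$ over steep agents $i$, or $\infty$ if there are none. Choose $a\in\{0,1,2,3\}$ with the fewest chores satisfying $z(b)=a$.
> 4. Give each chore with $z(b)<a$ to an agent attaining the minimum. The chores with $z(b)=a$ form the new $G$, and those with $z(b)>a$ form the new $U$. For each steep agent, set $u_i\leftarrow\max(u_i,4^{L(a+1)}\theta_i)$.

The *first phase* runs iterations with $r=\lfloor|U|/(4\Lambda n)\rfloor$ as long as $|U|\ge N_0$. Here $r\ge r_0$. The *second phase* runs $L$ iterations with $r=r_0$.

By Lemma 3.1, all chores in $U\setminus K$ have $z(b)\ge4$. Step 4 therefore keeps them usable, and the new $G$ contains at most a quarter of what remains of $K\cup G$.

*The first phase.* We have $|K|\le|U|/4$, and Step 1 allocates at most $rn\le|U|/4$ chores. So an iteration at most halves $|U|$. It also preserves $|G|\le|U|$, since the new $G$ has size at most $\frac{5}{16}$ times the old $|U|$. The number of chores allocated is at least
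$$\frac{rn}{48L}\ge\frac{|U|+|G|}{768\Lambda L}.$$
Hence the two phases together have at most $s^*$ iterations. The first phase ends with $N_0/2\le|U|<N_0$ and fewer than $2N_0$ unallocated chores. This proves (1).

*The second phase.* An iteration removes at most $(r_0+d_0+2Ld_0)n\le3Ld_0n$ chores from $U$. Thus $|U|\ge9L^3d_0n$ throughout, and all steps can be carried out. By Lemma 2.7, Step 2 leaves at most $2|G|$ chores of $K\cup G$, where $|G|$ is the size at the start of the iteration. So $|G|$ at least halves in every iteration, and $G$ is empty at the end.

*Envy.* With probability at least $1-s^*n^2e^{-4L}\ge1-2^{-2L}$, every application of Lemma 4.1 succeeds. Consider one iteration, and use the updated values $u_i$. A flat agent's envy grows by at most $9L\theta_i/J\le\eta u_i$. A steep agent's envy grows by at most the cost of her new chores, which is at most
$$m\,4^{La}\theta_i\le m\,4^{-L}u_i\le\eta u_i.$$
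Since $u_i$ never decreases, (2) follows.

*Large chores.* We claim that the following holds for every agent $i$ between iterations: either every bundle contains a chore costing her at least $u_i$, or every chore in $U$ costs her at least $u_i$. This is true initially. In Step 1, every bundle receives a chore from $U$, and each stock chore costs a flat agent $i$ at least $\theta_i/3$. After Step 1, the first alternative therefore holds for everyone. If Step 4 increases $u_i$, the second alternative holds by the definition of the new $U$.

At the end, $Q$ consists of $U$, $E$ and the dummies. Each agent ranks the chores that she moved to $E$ before all chores in the final $U$. Thus $E$ and the dummies form a front of width $2L^2d_0+1$ in $Q$. By Lemma 2.7 with $G=\emptyset$, none of them survives $2L(2L^2d_0+1)$ successive full fronts of width one. Since $R\ge9L^3d_0$ is larger than this number, the last front lies in $U$. This proves (3). ∎

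## 6 Computation of EF1 Allocations

Allocating $Q$ by $R$ ordinary matchings could add a full chore of envy to the envy already present in $Y$. To obtain EF1, an agent needs a small advantage over those she already envies. We create it with two random thresholds per round. A coarse threshold protects her when her costs jump, and a fine threshold helps her when they rise gradually.

Let $x_{i,t}$ be the cost to $i$ of her chore in round $t$, with $x_{i,0}=0$. She is *active* in round $t$ if $x_{i,t-1}<u_i/2$. If $u_i>0$, her *excess* for a chore $b$ in that round is $(c_i(b)-x_{i,t-1})/u_i$. Put
$$N=|Q|,\qquad q=128L,\qquad w_i=(n+1-i)N.$$

> **Algorithm 3: One completion round** (repeated $R$ times)
>
> 1. Each active agent $i$ draws two independent thresholds. The *coarse* threshold $a_i$ equals $\varepsilon$ with probability $1/q$, and $q\varepsilon$ otherwise. The *fine* threshold $\phi_i$ is uniform in $\{2^{-1},\dots,2^{-L}\}$.
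> 2. Let $f_i(b)\in\{1,\dots,N\}$ be the rank of $b$ for $i$ in $Q$. If $i$ is active, add $nw_i$ when her excess for $b$ is greater than $a_i$, and add $w_i$ when it is greater than $\phi_i$.
> 3. Find a matching $M$ of all agents to remaining chores with minimum total weight $\sum_i f_i(M(i))$. Allocate the matched chores.

Since $f_i$ increases strictly along the ranking of $i$, every round is a full front of width one. In particular, the excesses of remaining chores are nonnegative.

To analyze the random choices, we need a quantity that an agent's own thresholds cannot affect. Call a chore *spare for $i$* if some minimum-weight matching of the other $n-1$ agents leaves it unmatched. Let $b_i^*$ be her first-ranked spare chore, and let $D_i$ be her excess for it. Then $D_i$ is determined by the earlier rounds and the other agents' thresholds. Call $i$ *tight* if she is active and $D_i>a_i$.

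**Lemma 6.1.** *The following hold in every round.*

1. *$c_i(M(i))\le c_i(b_i^*)\le c_i(b)$ for every chore $b$ left unmatched by $M$.*
2. *Let $i<k$, with $i$ active. If the excess of $i$ for $M(i)$ is greater than $a_i$, then so is her excess for $M(k)$.*
3. *If, in addition, $k$ is not tight, then (2) also holds with $\phi_i$ in place of $a_i$.*

*Proof.* Let $\mathrm{OPT}$ be the weight of $M$, and let $\mathrm{OPT}_{-i}$ be the optimum without $i$. Then
$$\mathrm{OPT}_{-i}+f_i(M(i))\le\mathrm{OPT}\le\mathrm{OPT}_{-i}+f_i(b_i^*). \tag{2}$$
This gives the first inequality of part (1).

For the second, we show that $b$ is spare for $i$. Let $M'$ be optimal without $i$, and suppose that it uses $b$. Follow the alternating path of $M\oplus M'$ starting at $b$. Every agent on it is matched in both matchings, so it ends at a chore unmatched by $M'$. Switching along this path is feasible in both matchings, and changes their weights by opposite amounts. By optimality, both changes are zero. The switched $M'$ shows that $b$ is spare.

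Next, delete $k$ from $M$ and move $i$ to $M(k)$. The resulting matching has weight at least $\mathrm{OPT}_{-k}$. Together with the upper bound in inequality (2) for agent $k$, this gives
$$f_i(M(i))-f_i(M(k))\le f_k(b_k^*)-f_k(M(k))<f_k(b_k^*).$$
If part (2) failed, the left side would exceed $nw_i\ge nw_k+w_k+N\ge f_k(b_k^*)$. If part (3) failed, it would exceed $w_i\ge w_k+N$, which is at least $f_k(b_k^*)$ when $k$ is not tight. ∎

**Lemma 6.2.** *Let $Q_1,\dots,Q_n$ be the bundles produced by Algorithm 3. For all $i,k$, we have $c_i(Q_i)-c_i(Q_k)\le x_{i,R}$. With probability at least $1-2^{-2L}$, we also have*
$$c_i(Q_i)-c_i(Q_k)\le x_{i,R}-\varepsilon u_i\qquad\text{whenever } i<k\text{ and }x_{i,R}\ge u_i/2.$$

*Proof.* The chore of $k$ in round $t$ costs $i$ at least $x_{i,t-1}$. Summing over $t$ proves the first claim. It also proves the second when $u_i=0$, in which case $i$ is never active or tight.

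Now fix an agent with $u_i>0$. Let $d_t$ be her excess for her own chore in round $t$, and let $D_t$ be the value of $D_i$ in that round. By Lemma 6.1(1), $d_t\le D_t$, and every chore available in round $t+1$ has excess at least $D_t-d_t$ in that round.

Call a round $t<R$ in which she is active *large* if $D_t\ge2\varepsilon$, *small* if $D_t<2^{1-L}$, and *medium* otherwise. A medium round is a *hit* if $D_t/4<\phi_i\le D_t/2$. We apply Lemma 2.1 three times, revealing her thresholds last in each round. Each of the following statements fails with probability at most $e^{-3L}$.

**(a)** *She is tight in at most $4/(q\varepsilon)+4+3L$ rounds.* In an active round, she is tight with conditional probability at most $2D_t/(q\varepsilon)$. If $t_0$ is her last active round, then $\sum_{t<t_0}d_t<1/2$. Since $D_t\le d_t+d_{t+1}$, we get $\sum_{t\le t_0-2}D_t\le1$. The conditional probabilities therefore sum to at most $2/(q\varepsilon)+2$.

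**(b)** *If no large round has $a_i=\varepsilon$, there are at most $6qL$ large rounds.* Indeed, each large round has $a_i=\varepsilon$ with conditional probability $1/q$.

**(c)** *$\sum_{\text{hit}}D_t\ge\frac1{2L}\sum_{\text{medium}}D_t-6L\varepsilon$.* Indeed, each medium round is a hit with conditional probability $1/L$.

All three statements hold for all agents with probability at least $1-3ne^{-3L}\ge1-2^{-2L}$. Assume that they do.

Let $i<k$ and $x_{i,R}\ge u_i/2$. Write $\sigma_t\ge0$ for the excess of $i$ for the chore of $k$ in round $t$. Telescoping gives
$$c_i(Q_i)-c_i(Q_k)=x_{i,R}-u_i\sum_t\sigma_t.$$
Suppose, for a contradiction, that $\sum_t\sigma_t<\varepsilon$.

By Lemma 6.1(2), we have $d_t\le a_i\le q\varepsilon$ in every active round. Her last active round $t_0$ satisfies $x_{i,t_0}\ge u_i/2$, so
$$\sum_{t<t_0}d_t\ge\tfrac12-q\varepsilon.$$
A large round with $a_i=\varepsilon$ would give $\sigma_{t+1}\ge D_t-d_t\ge\varepsilon$. So there is no such round, and by (b) the large rounds contribute at most $6q^2L\varepsilon=3/32$ to this sum. The small rounds contribute at most $m2^{1-L}\le1/32$. Since $q\varepsilon\le1/32$, we conclude that $\sum_{\text{medium}}D_t\ge1/4$.

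Apply (c) to $i$ and (a) to $k$. The sum of $D_t$ over the hits of $i$ in which $k$ is not tight is at least
$$\frac1{8L}-6L\varepsilon-2\varepsilon\left(\frac4{q\varepsilon}+4+3L\right)\ge\frac1{16L}-13L\varepsilon>8\varepsilon.$$
Consider such a round. If $d_t>\phi_i$, then Lemma 6.1(3) gives $\sigma_t>D_t/4$. Otherwise $\sigma_{t+1}\ge D_t-d_t\ge D_t/2$. In both cases $\sigma_t+\sigma_{t+1}\ge D_t/4$. Summing over these rounds gives $2\sum_t\sigma_t>2\varepsilon$, a contradiction. ∎

We can now prove the main result.

**Theorem 6.3.** *For any number of agents with nonnegative rational additive costs, an EF1 allocation of all chores can be computed in RNC. The algorithm uses $\log^{O(1)}(nm)$ bipartite matching computations with polynomially bounded weights. It reports failure with probability at most $1/(nm)$, and otherwise returns an EF1 allocation.*

*Proof.* Compute $Y$, $Q$ and the numbers $u_i$ by Proposition 5.1.

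Next, reassign the bundles of $Y$ by a minimum-weight perfect matching. Agent $i$ may receive any bundle that costs her at most $c_i(Y_i)$. The weight of this edge is the number of bundles that she finds strictly cheaper. The reassignment preserves properties (2) and (3) of Proposition 5.1. It leaves no cycle of positive envy, because rotating bundles along such a cycle would lower the weight. Renumber the agents in topological order, so that $i$ has positive envy toward $k$ only if $i<k$.

Run Algorithm 3, and let $X_i$ be $Y_i\cup Q_i$ without the dummies. With probability at least $1-2^{1-2L}\ge1-1/(nm)$, the conclusions of Proposition 5.1 and Lemma 6.2 both hold. By Proposition 5.1(3),
$$\max_{b\in X_i}c_i(b)\ge\max(x_{i,R},u_i).$$
We bound the envy of $i$ toward $k$ in three cases.

- If $i>k$, her envy in $Y$ is nonpositive, so her total envy is at most $x_{i,R}$.
- If $i<k$ and $x_{i,R}<u_i/2$, her envy is at most $\varepsilon u_i+u_i/2\le u_i$.
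- If $i<k$ and $x_{i,R}\ge u_i/2$, her envy is at most $\varepsilon u_i+(x_{i,R}-\varepsilon u_i)=x_{i,R}$.

Hence $X$ is EF1. The algorithm checks the EF1 inequalities in parallel and reports failure if one is violated.

Every sequential loop has $L^{O(1)}$ iterations, and the loops are nested to constant depth. All graphs and weights have polynomial size. Apart from matchings and random draws, we use only sorting, prefix sums, arithmetic and reachability. Theorem 2.4 gives the stated complexity. ∎

## 7 Beyond Equal Entitlements: Ordinal Preferences

In the model of [20], weighted PROP1 for all consistent costs needs only one matching. WSD-EF1 allocations also always exist [22]. We show that every such allocation can be forced to encode a sequential computation.

In the *lexicographically first maximal matching* problem, the left vertices of a bipartite graph are processed in order, and each takes its first free neighbour, if there is one. Deciding whether a given edge is chosen is CC-complete [10]. Garg and Psomas [13] used this problem to prove the hardness of simulating round robin.

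**Theorem 7.1.** *Finding a WSD-EF1 allocation of chores is CC-hard, even when $m=2n$ and all entitlements are within a factor of two of each other.*

*Proof.* Let the graph have $s$ left vertices and $t$ right vertices. Create $n=s+t$ agents, with $\alpha_i$ proportional to $n+i$. There are $n$ *light* chores, namely the right vertices and new chores $z_1,\dots,z_s$. There are also $n$ *heavy* chores, which every agent ranks last. Agent $i\le s$ ranks the neighbours of the $i$-th left vertex first, in order, followed by $z_i$. All remaining choices in the rankings are made by index. This construction takes logarithmic space.

Let $X$ be WSD-EF1, and let $F$ be a final segment of the ranking of $i$. Taking cost $1$ on $F$ and cost $0$ elsewhere gives
$$|X_k\cap F|\ge\frac{\alpha_k}{\alpha_i}\bigl(|X_i\cap F|-1\bigr)\qquad\text{for all }k. \tag{3}$$

If an agent had two heavy chores, (3) would force every other agent to have one, which is impossible. If an agent had three chores, then (3) with $F=B$ and $\alpha_k/\alpha_i>1/2$ would force every other agent to have two, which is also impossible. So everyone has one heavy chore and one light chore.

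Now let $i<k$, and let $F$ start at the light chore of $i$. Then $|X_i\cap F|=2$. Since $\alpha_k>\alpha_i$, inequality (3) gives $|X_k\cap F|=2$. Thus $i$ ranks her light chore before those of all later agents. Equivalently, she holds her first-ranked light chore among those not held by earlier agents.

By induction, each agent $i\le s$ holds her first free neighbour if she has one, and $z_i$ otherwise. Hence $X$ reveals the lexicographically first maximal matching. ∎

## 8 Conclusion

We have shown that EF1 for additive chores with equal entitlements reduces to polylogarithmically many bipartite matchings, and is therefore in RNC. Nested slots, which characterize ordinal PROP1 allocations, here serve to select chores that can be priced and divided with very little envy. With ordinal preferences and unequal entitlements, no such algorithm exists unless CC is contained in RNC.

It remains open whether our algorithm can be derandomized and whether its exponent can be made small. We also leave open the parallel complexity of ordinal EF1 with equal entitlements, of weighted EF1 with known costs, and of EF1 when goods and chores occur together.

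## References

[1] A. Asinowski, B. Keszegh and T. Miltzow. Counting houses of Pareto optimal matchings in the house allocation problem. *Discrete Mathematics*, 2016.

[2] H. Aziz, I. Caragiannis, A. Igarashi and T. Walsh. Fair allocation of indivisible goods and chores. *Autonomous Agents and Multi-Agent Systems*, 2022.

[3] H. Aziz, R. Freeman, N. Shah and R. Vaish. Best of both worlds: Ex ante and ex post fairness in resource allocation. *Operations Research*, 2024.

[4] U. Bhaskar, A. R. Sricharan and R. Vaish. On approximate envy-freeness for indivisible chores and mixed resources. *APPROX*, 2021.

[5] A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 2001.

[6] A. Bogomolnaia, H. Moulin, F. Sandomirskiy and E. Yanovskaya. Competitive division of a mixed manna. *Econometrica*, 2017.

[7] J. Brustle, J. Dippel, V. V. Narayan, M. Suzuki and A. Vetta. One dollar each eliminates envy. *EC*, 2020.

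[8] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 2011.

[9] A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj and T. Thierauf. Bipartite matching is in NC. ECCC Report TR26-100, 2026.

[10] S. A. Cook, Y. Filmus and D. T. M. Lê. The complexity of the comparator circuit value problem. *ACM Transactions on Computation Theory*, 2014.

[11] A. L. Dulmage and N. S. Mendelsohn. Coverings of bipartite graphs. *Canadian Journal of Mathematics*, 1958.

[12] J. Gan, W. Suksompong and A. A. Voudouris. Envy-freeness in house allocation problems. *Mathematical Social Sciences*, 2019.

[13] R. Garg and A. Psomas. Fairly allocating goods in parallel. *AAMAS*, 2025. arXiv:2309.08685.

[14] K. N. Gowda, D. E. Hershkowitz, R. Z. Huang and G. Kehne. Improved parallel algorithms for EF1 allocations. arXiv:2605.16791, 2026.

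[15] M. O. Jackson and H. F. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 2007.

[16] H. B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 1983.

[17] Z. Lin, S. Liu, B. Tao and S. Zhou. Logarithmic comparison-query complexity for EF1 allocations. arXiv:2611.04753, 2026.

[18] R. J. Lipton, E. Markakis, E. Mossel and A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.

[19] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[20] V. Prakash H.V. and P. Nimbhorkar. Weighted proportional allocations of indivisible goods and chores: Insights via matchings. *AAMAS*, 2024.

[21] K. Pruhs and G. J. Woeginger. Divorcing made easy. *FUN*, 2012.

[22] X. Wu, C. Zhang and S. Zhou. Weighted EF1 allocations for indivisible chores. *EC*, 2023.
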